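# Braking-Only Speed Limits for Linearized ARZ Traffic: The Best Performance Barrier Is Exponentially Slow in the Road Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered backstepping designs for a variable speed limit (VSL) at the outlet of a freeway segment can hold the linearized Aw–Rascle–Zhang (ARZ) model below a performance barrier of any exponential rate. They command speeds above the equilibrium speed as well as below it. We determine what remains possible when the sign can only slow traffic. The setting is that of Zhang, Rathnayake, Diagne and Krstic: a congested equilibrium violating the subcharacteristic condition, constant inflow, and full-state information.

On a road of length $\ell$, the optimal worst-case decay rate is an explicitly characterized number $\omega^\star\sim\mathrm{const}\cdot e^{-a\ell}$. No braking-only input beats it. An event-triggered controller attains it with any prescribed minimal dwell-time, with an overshoot depending on the road and the dwell-time. When dwell-times are unrestricted, the worst-case time to halve the $L^2$ norm is $e^{a\ell}$ up to a polynomial factor, against $O(\ell)$ for inputs of both signs. For the published parameters it is at least an hour on 1 km and a week on 2 km, against under 7 and 14 minutes. On unstable roads, braking also turns zero-mean random inflow fluctuations into a first-order travel-time loss.

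## I. Introduction

### A. Speed-limit control of the ARZ model

The ARZ model [2], [3] describes stop-and-go waves through two coupled hyperbolic PDEs. Using the backstepping method of [4], Yu and Krstic [5] brought its linearization to rest in finite time with a VSL at the outlet. An event-triggered control (ETC) version followed in [6].

Zhang, Rathnayake, Diagne and Krstic [1] reduced the number of updates by means of the performance barrier of [7]. Their Lyapunov function may rise, provided it stays below $e^{-b^\star t}V_0$, and their parameters can be tuned to make $b^\star$ arbitrarily large. Later work on $2\times2$ systems obtains global exponential stability [8] and observer-based barriers [9]. For abstract systems with bounded control operators and finitely many unstable modes, uniform dwell-times are proved in [10].

All these designs allow inputs of both signs. This is appropriate if the sign itself creates the equilibrium speed $v^\star$ and the road beyond it is free. If the segment belongs to a longer queue moving at $v^\star$, however, a posted limit cannot make drivers outrun the traffic ahead. We ask how far the guarantees of [1] extend to this case.

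### B. Control with inputs of one sign

In finite dimensions, oscillatory modes can be controlled by a scalar input of one sign, while real eigenvalues obstruct controllability. This is due to Saperstone and Yorke [11] and Brammer [12], and in discrete time to Evans and Murthy [13]. See [14] for heat and delay equations and [15] for minimal control times. We use this principle together with the standard spectral reduction for sampled-data systems [16]. Neither says how severe the obstruction is for traffic, or gives estimates that are uniform in the road length.

Several other ideas are borrowed. The ARZ model was studied in the frequency domain in [17]. Exponentially small eigenvalues are familiar from viscous shock layers [18], and spectra on long intervals are described in [19]. Our long-road construction parametrizes trajectories by a flat output, as in [20]. It is a quantitative relative of the problem of making a convolution nonnegative [21].

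### C. Results

For every road length, the plant of [1] has exactly one real eigenvalue, $-\omega^\star<0$. Its mode is a queue of surplus vehicles near the inlet, and braking can only add to it. We show that braking removes all other modes at any prescribed rate, even with long dwell-times. The optimal rate is therefore exactly $\omega^\star$.

A rate alone does not determine the settling time, because the overshoot might be enormous. Our main construction is a braking pulse that creates a queue and asymptotically no oscillation. The pulse is deep enough that a backstepping maneuver can be added to it without changing its sign. It bounds the logarithm of the overshoot by a polynomial in $\ell$, which identifies the exponent of the settling time.

### D. Contributions

*Major contributions*, for the linearized model under Assumption 1:

- The exact optimal braking-only rate, its asymptotics in $\ell$, and an ETC attaining it with any minimal dwell-time (Lemma 2, Theorems 1 and 2).
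- The sharp exponent $a$ of the worst-case half-life over piecewise-constant braking inputs with unrestricted dwell-times (Theorem 3).
- An explicit lower bound on travel time under random inflow, for all causal braking-only controllers that keep an unstable road bounded in mean (Theorem 4).

*Other contributions* (Theorem 1):

- Braking can hold the particular barrier of [1] from all initial states only if the open loop already holds it.
- The rate limit persists locally for weak solutions of the nonlinear model.

### E. Notation

We write $X=L^2((0,\ell);\mathbb R^2)$, with norm $\|\cdot\|$, and $z[t]=z(\cdot,t)$. The pairing $\langle z,\psi\rangle=\int_0^\ell(z_1\psi_1+z_2\psi_2)\,dx$ is extended bilinearly to complex functions. Units are fixed. The positive constants $c,C,C_i,\ell_0$ depend only on the traffic parameters, and never on $\ell$. The constant $M$ may also depend on $\ell$ and on design parameters. Constants may change from line to line.

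### F. Organization

Section II presents the model and its spectrum. Section III proves the limits, and Section IV gives the event-triggered design. Section V treats long roads. Numerical values and conclusions are in Sections VI and VII.

## II. Model, Continuous-Time Control and Spectrum

### A. The ARZ model

The density $\rho$ and velocity $v$ on $0<x<\ell$ obey

$$
\begin{aligned}
\partial_t\rho+\partial_x(\rho v)&=0,\\
\partial_t\big(\rho(v+p(\rho))\big)+\partial_x\big(\rho v(v+p(\rho))\big)&=\rho\,(V(\rho)-v)/\tau .
\end{aligned}\tag{1}
$$

Fix $\rho^\star>0$, and put $v^\star=V(\rho^\star)$ and $p'=p'(\rho^\star)$.

**Assumption 1 (Traffic regime).** *The functions $p,V$ are smooth near $\rho^\star$, $\tau>0$, and the following numbers are positive:*

$$
\lambda_1=v^\star,\quad \lambda_2=\rho^\star p'-v^\star,\quad c_1=-\frac{V'(\rho^\star)}{\tau p'},\quad c_2=c_1-\frac1\tau .
$$

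This is the regime of [1]. The condition $\lambda_2>0$ means congestion, and $c_2>0$ means that the subcharacteristic condition fails.

Let $\tilde\rho=\rho-\rho^\star$, $\tilde v=v-v^\star$ and $z=(p'\tilde\rho+\tilde v,\ \tilde v)$. The linearized plant is

$$
\begin{aligned}
\partial_tz_1+\lambda_1\partial_xz_1&=-c_1z_1+c_2z_2,\\
\partial_tz_2-\lambda_2\partial_xz_2&=-c_1z_1+c_2z_2,\\
\lambda_1z_1(0,t)+\lambda_2z_2(0,t)&=n(t),\qquad z_2(\ell,t)=U(t).
\end{aligned}\tag{2}
$$

The posted speed is $v^\star+U$. The inflow deviation is $n/p'$, which is zero in [1]. We call $U\in L^2_{\rm loc}$ **braking-only** if $U\le0$ almost everywhere, and *signed* if its sign is unrestricted. Set

$$
a_i=\frac{c_i}{\lambda_i},\qquad a=a_1+a_2,\qquad \chi=a_2-a_1,\qquad r_0=\frac{\lambda_2}{\lambda_1},
$$

$$
\lambda=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2},\qquad \nu=\frac{c_1+c_2}{\lambda_1+\lambda_2},\qquad T=\frac\ell\lambda .
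$$

### B. Continuous-time backstepping control

Let $n=0$. By [1, Sec. II], [4], a linear isomorphism $z\mapsto(\alpha,\beta)$ of $X$ transforms (2) into

$$
\begin{gathered}
\alpha_t+\lambda_1\alpha_x=0,\qquad \beta_t-\lambda_2\beta_x=0,\\
\alpha(0,t)=-r_0\beta(0,t),\qquad \beta(\ell,t)=r_1d(t).
\end{gathered}\tag{3}
$$

Here $r_1=e^{a_2\ell}$ and $d(t)=U(t)-\mathcal U(z[t])$. The backstepping feedback $\mathcal U$ is an integral of $(\alpha,\beta)$ against bounded kernels. Up to a constant factor, the Lyapunov function of [1] is

$$
V_1=\int_0^\ell\Big(\frac{\alpha^2}{\lambda_1}e^{-\mu x/\lambda_1}+\frac{r_0^2\beta^2}{\lambda_2}e^{\mu x/\lambda_2}\Big)dx,\qquad\mu>0 .
$$

With $\theta_m=r_0^2r_1^2e^{\mu\ell/\lambda_2}$, it satisfies

$$
\dot V_1=-\mu V_1-e^{-\mu\ell/\lambda_1}\alpha^2(\ell,t)+\theta_md^2 .\tag{4}
$$

Every trigger in [1] guarantees, for some $b>0$,

$$
V_1(t)\le e^{-bt}\big(V_1(0)+m_0\big),\qquad t\ge0,\tag{5}
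$$

where $m_0$ is the initial value of its dynamic variable.

**Proposition 1 (Basic properties).** *For $z[0]\in X$ and $U,n\in L^2_{\rm loc}$, system (2) has a unique solution in $\mathcal C^0([0,\infty);X)$. On bounded time intervals it is a bounded linear function of the data. Let $S(t)$ be the semigroup for $U=n=0$, with generator $A$.*

1. *$\|S(t)\|\le Ce^{\sigma_0t}$, with $\sigma_0\ge0$ independent of $\ell$.*
2. *$S(T)$ is compact.*
3. *If $\ell\ge1$ and $n=0$, every $z[0]$ can be steered to $z[T]=0$ by a signed input with $|U(t)|+\|z[t]\|\le e^{C\ell}\|z[0]\|$ on $[0,T]$.*

The proof is in the Appendix.

We use the following consequence of compactness [22, Cor. V.3.2]. The spectrum of $A$ consists of eigenvalues of finite algebraic multiplicity, finitely many in each half-plane $\operatorname{Re}s\ge-\omega$. If $\Pi$ is the spectral projection that removes these finitely many, then

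$$
\|S(t)\Pi\|\le Me^{-\omega't}\quad\text{for some }\omega'>\omega.\tag{6}
$$

### C. The spectrum

The adjoint $A^*$ acts on the functions $\psi\in H^1$ with $\psi_1(0)+\psi_2(0)=0$ and $\psi_1(\ell)=0$ by

$$
A^*\psi=\big(\lambda_1\psi_1'-c_1(\psi_1+\psi_2),\ -\lambda_2\psi_2'+c_2(\psi_1+\psi_2)\big).
$$

For such $\psi$, integration by parts gives

$$
\frac{d}{dt}\langle z,\psi\rangle=\langle z,A^*\psi\rangle+\lambda_2\psi_2(\ell)U+\psi_1(0)n .\tag{7}
$$

For $s\in\mathbb C$, define

$$
\delta=\frac12\Big(\frac s\lambda-\chi\Big),\qquad \gamma=-\frac a2+\frac s2\Big(\frac1{\lambda_2}-\frac1{\lambda_1}\Big),\qquad \kappa^2=\delta^2+a_1a_2,
$$

$$
\Xi(s)=\begin{pmatrix}-(s+c_1)/\lambda_1&c_2/\lambda_1\\ c_1/\lambda_2&(s-c_2)/\lambda_2\end{pmatrix},\qquad \varphi(x;s)=e^{\Xi(s)x}\begin{pmatrix}-r_0\\1\end{pmatrix}.
$$

The function $e^{st}\varphi(x;s)$ satisfies the PDEs and the inlet condition in (2) with $n=0$. Since $(\Xi-\gamma I)^2=\kappa^2I$, we have

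$$
D(s):=\varphi_2(\ell;s)=e^{\gamma\ell}\Big(\cosh\kappa\ell+(\delta-a_1)\frac{\sinh\kappa\ell}\kappa\Big).\tag{8}
$$

The eigenvalues of $A$ are the zeros of this entire function. Likewise, the differential equation $A^*\psi=s\psi$ with $\psi(0)=(1,-1)$ has the solution

$$
\psi(x;s)=e^{-\gamma x}\Big[\cosh(\kappa x)\,(1,-1)+\frac{\sinh\kappa x}\kappa\,(\delta-a_1,\ \delta+a_2)\Big].\tag{9}
$$

It satisfies $\psi_1(\ell;s)=0$ exactly when $D(s)=0$. Every eigenfunction of $A^*$ is a multiple of such a solution. Put $g(s)=\lambda_2\psi_2(\ell;s)$.

**Lemma 1.** *At every eigenvalue $s$,*

$$
s\Big(\frac{\sinh\kappa\ell}\kappa\Big)^2=-\frac\lambda{a_1},\qquad g(s)=\frac{\lambda_2s}\lambda\,e^{-\gamma\ell}\,\frac{\sinh\kappa\ell}\kappa\neq0 .\tag{10}
$$

**Proof.** Substitute $D(s)=0$ into $\cosh^2\kappa\ell-\sinh^2\kappa\ell=1$, and use $(\delta-a_1)^2-\kappa^2=-a_1s/\lambda$. This gives the first identity. For the second, add the two components of (9) at $x=\ell$, and use $\psi_1(\ell;s)=0$ and $2\delta+\chi=s/\lambda$. ∎

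**Lemma 2 (The real eigenvalue).** *For every $\ell>0$, $A$ has exactly one real eigenvalue $-\omega^\star$. It is negative and algebraically simple, and*

$$
\omega^\star=\big(1+o(1)\big)\frac{\lambda a^2}{a_1}e^{-a\ell}\qquad(\ell\to\infty).\tag{11}
$$

*If $\chi\ge0$, then for every $\ell>0$,*

$$
\omega^\star<\frac{\lambda a^2}{4a_1\sinh^2(a\ell/2)} .\tag{12}
$$

**Proof.** For real $s$, take $\kappa>|\delta|$ and write

$$
D=P\,(Z-a_1),\qquad P=e^{\gamma\ell}\frac{\sinh\kappa\ell}\kappa>0,\qquad Z=\delta+\kappa\coth\kappa\ell>0 .\tag{13}
$$

The derivative of $y\coth y$ lies in $(0,1)$ for $y>0$. Hence

$$
Z'(s)\ge\frac1{2\lambda}\Big(1-\frac{|\delta|}\kappa\Big)>0 .\tag{14}
$$

Also $Z\to0$ as $s\to-\infty$. At $s=0$ we have $\kappa=a/2$, so $Z(0)>(a-\chi)/2=a_1$. Thus $D$ has exactly one real zero, which is negative and simple.

A solution of $(A-s)f=\varphi$ would be $\partial_s\varphi$ plus a multiple of $\varphi$. Its outlet value $f_2(\ell)$ would be $D'(s)\ne0$, which the domain of $A$ forbids. The eigenvalue is therefore algebraically simple.

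At $s=-\omega^\star$, Lemma 1 gives

$$
\omega^\star=\frac{\lambda\kappa^2}{a_1\sinh^2\kappa\ell},\qquad \kappa^2=\frac{a^2}4+\frac{\chi\omega^\star}{2\lambda}+\frac{(\omega^\star)^2}{4\lambda^2}.
$$

The first expression decreases in $\kappa$. If $\chi\ge0$, then $\kappa>a/2$, which proves (12). For any $\chi$, the bound $\kappa\ge\sqrt{a_1a_2}$ shows that $\omega^\star$ is exponentially small. Hence $\ell(\kappa-a/2)\to0$, and (11) follows. ∎

Set $\psi^\star=\psi(\cdot;-\omega^\star)$ and $Q(t)=\langle z[t],\psi^\star\rangle$. By (7) and (10),

$$
\dot Q=-\omega^\star Q+g(-\omega^\star)U+n,\qquad g(-\omega^\star)<0 .\tag{15}
$$

**Remark 1.** We have $\psi(x;0)=(1,-1)$ and $z_1-z_2=p'\tilde\rho$, so $Q/p'$ is a weighted count of surplus vehicles. The profile $\varphi(x;0)=e^{-ax}(-r_0,1)$ is a layer at the inlet. It would be a steady state of the open loop, except that it misses the outlet condition by $e^{-a\ell}$. This explains the size of $\omega^\star$.

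## III. Limits of Braking-Only Control

No causality or dwell-time requirement is placed on the inputs in this section. A weak solution of (1) is understood to be continuous in time with values in $L^1$ and to have strong boundary traces. Shocks are allowed.

**Theorem 1 (Limits under braking-only control).** *Let Assumption 1 hold, and let $n=0$.*

*R1: Every braking-only input gives $Q(t)\ge e^{-\omega^\star t}Q(0)$. Thus no state with $Q(0)>0$ can be made to decay at a rate above $\omega^\star$. For $z[0]=\psi^\star$,*

$$
\|z[t]\|\ge e^{-\omega^\star t}\|z[0]\|,\qquad t\ge0 .\tag{16}
$$

*R2: Fix $\mu,b>0$ and $m_0\ge0$. If from every initial state some braking-only input achieves (5), then $U\equiv0$ achieves (5) from every initial state.*

*R3: Fix $\omega>\omega^\star$ and $K>0$. For all sufficiently small $\varepsilon>0$, the nonlinear model (1) has no weak solution with $z[0]=\varepsilon\psi^\star$, inflow $\rho^\star v^\star$, outlet speed $v(\ell,t)\le v^\star$, and $\|z[t]\|_{L^\infty}\le K\varepsilon e^{-\omega t}$ for all $t\ge0$.*

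**Proof.** R1 follows from (15) and the Cauchy–Schwarz inequality.

For R2, suppose first that $\theta_m\mathcal U(z)^2\le(\mu-b)V_1(z)$ for all $z\in X$. Then (4) with $U=0$ gives $\dot V_1\le-bV_1$, as required.

Otherwise, by density and the symmetry $z\mapsto-z$, there is a state $z_0$ whose $\alpha$-component vanishes near $\ell$ and for which

$$
u_0:=\mathcal U(z_0)\ge0,\qquad \theta_mu_0^2>(\mu-b)V_1(z_0).\tag{17}
$$

Apply the hypothesis to large multiples of $z_0$ and rescale. For each $\varepsilon\in(0,1)$, we obtain a braking-only trajectory from $z_0$ with

$$
V_1(t)\le e^{-bt}(V_1(0)+\varepsilon).\tag{18}
$$

On a short time interval independent of $\varepsilon$, we have $\alpha(\ell,t)=0$. There (4) and (18) bound the $L^2$ norm of $d$, uniformly in $\varepsilon$.

The solution of (3) is the solution for $d=0$ plus a $\beta$-profile of bounded norm supported in $[\ell-\lambda_2t,\ell]$. That profile contributes $O(\sqrt t)$ to $\mathcal U$. Hence $\mathcal U(z[t])=u_0+o(1)$ as $t\to0$, uniformly in $\varepsilon$. Since $U\le0$, we get $d^2\ge u_0^2-o(1)$, and (4) yields

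$$
V_1(t)\ge V_1(0)+t\big(\theta_mu_0^2-\mu V_1(0)\big)-o(t).
$$

Compare this with (18), letting first $\varepsilon\to0$ and then $t\to0$. The result contradicts (17).

For R3, suppose such a solution exists, and put

$$
\hat z_1=\frac\rho{\rho^\star}\big(v+p(\rho)-v^\star-p(\rho^\star)\big),\qquad \hat z_2=\hat z_1-p'\tilde\rho .
$$

These are affine functions of the conserved variables, and $\hat z=z+O(|z|^2)$. So $\hat z$ solves the PDEs in (2) in distributions, with errors $O(|z|^2)$ in the fluxes and sources. It satisfies the boundary conditions with $n=0$ and $U=\tilde v(\ell,t)\le0$, up to errors of the same order. Testing against $\psi^\star$ gives

$$
\frac d{dt}\langle\hat z,\psi^\star\rangle\ge-\omega^\star\langle\hat z,\psi^\star\rangle-MK^2\varepsilon^2e^{-2\omega t}.
$$

Therefore $e^{\omega^\star t}\langle\hat z[t],\psi^\star\rangle\ge\varepsilon\|\psi^\star\|^2-O(\varepsilon^2)>0$, uniformly in $t$. But the assumed decay makes the left side tend to zero. ∎

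**Remark 2.** By R2, on an unstable road no change of trigger or of held values can make the guarantee (5) hold with braking alone. By R1, passing to any Lyapunov function equivalent to $\|z\|^2$, with any overshoot, still leaves $b\le2\omega^\star$.

## IV. Braking-Only Event-Triggered Control (B-ETC)

Choose any $\omega_1>\omega^\star$. Let $\Sigma$ be the finite set of nonreal eigenvalues with $\operatorname{Re}s\ge-\omega_1$. If $\Sigma$ is empty, B-ETC is simply $U\equiv0$, and we put $Y=0$.

Otherwise, take a real basis $(\psi^i)$ of the sum of the generalized eigenspaces of $A^*$ over $\Sigma$, and set $Y_i=\langle z,\psi^i\rangle$. By (7),

$$
\dot Y=A_1Y+B_1U+B_2n,\tag{19}
$$

where $A_1$ has spectrum $\Sigma$. Choose $h>0$ so that

$$
\text{the numbers }e^{hs},\ s\in\Sigma,\text{ are pairwise distinct.}\tag{20}
$$

This excludes only a discrete set, so $h$ can be arbitrarily large. The following lemma is the mechanism of [13] in the form we need.

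**Lemma 3 (Braking block).** *There are an integer $N$, row vectors $K_0,\dots,K_{N-1}$, and numbers $w_j\ge|K_j|$ with the following property. If $n=0$, then for every real $r$ the input equal to $K_jY(0)-w_jr$ on $[jh,(j+1)h)$ gives $Y(Nh)=0$.*

**Proof.** Let $F=e^{A_1h}$ and $H=\int_0^he^{A_1t}B_1\,dt$. Since $\Sigma$ is closed under conjugation, (20) shows that $F$ has no real eigenvalue. It also shows that $A_1$ is a polynomial in $F$.

A left eigenvector $\eta$ of $F$ is thus a left eigenvector of $A_1$, for some $s\in\Sigma$. It corresponds to a nonzero multiple of $\psi(\cdot;s)$, so $\eta B_1\ne0$ by Lemma 1. Then $\eta H=s^{-1}(e^{hs}-1)\eta B_1\ne0$. By the Hautus test, $(F,H)$ is controllable.

The characteristic polynomial $\pi_F$ of $F$ is positive on the real line. Pólya's theorem [23, Sec. 2.24] states that a real polynomial positive on $[0,\infty)$ has strictly positive coefficients after multiplication by a sufficiently high power of $1+y$. Write such a multiple of $\pi_F(y)$ as $\sum_{j<N}w_jy^{N-1-j}$. By the Cayley–Hamilton theorem,

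$$
\sum_{j<N}w_jF^{N-1-j}H=0 .
$$

Since $N>\dim Y$, controllability provides rows $K_j$ with $F^N+\sum_jF^{N-1-j}HK_j=0$. Finally, multiply all $w_j$ by one large constant. ∎

Let $t_k=kNh$ and fix $\theta\ge0$. B-ETC has two components.

1. *A periodically checked barrier.* An event occurs at $t_k$ if

$$
\Gamma(t_k):=|Y(t_k)|-\theta e^{-\omega_1t_k}\|z[0]\|>0 .
$$

2. *A held input.* Without an event, $U=0$ on $[t_k,t_{k+1})$. After an event, for $0\le j<N$,

$$
U(t)=K_jY(t_k)-w_j|Y(t_k)|,\qquad t\in[t_k+jh,\ t_k+(j+1)h).\tag{21}
$$

Let $\Pi^\star$ denote the rank-one spectral projection for $-\omega^\star$.

**Theorem 2 (Results under B-ETC).** *Let Assumption 1 and (20) hold, with $\omega_1>\omega^\star$. There is $M$ such that the following hold for all $z[0]\in X$, all bounded $n$, and all $t\ge0$.*

*R1: The input is braking-only, and its changes are at least $h$ apart. If $n=0$, at most one block (21) is launched.*

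*R2: $\|z[t]-\Pi^\star z[t]\|\le M\big(e^{-\omega_1t}\|z[0]\|+\|n\|_\infty\big)$.*

*R3: $\|z[t]\|\le M\big(e^{-\omega^\star t}\|z[0]\|+\|n\|_\infty\big)$.*

**Proof.** The sign follows from $w_j\ge|K_j|$, and changes occur only at multiples of $h$. If $n=0$, the first block brings $Y$ to zero, where it stays. This proves R1.

Let $\mathcal E(t)=e^{-\omega_1t}\|z[0]\|+\|n\|_\infty$. If an event occurs at $t_k$, Lemma 3 gives $|Y(t_{k+1})|\le M\|n\|_\infty$. If none occurs, (19) and $\Gamma(t_k)\le0$ give $|Y(t_{k+1})|\le M\mathcal E(t_k)$. Together with (19) and (21), this shows

$$
|Y(t)|+|U(t)|\le M\mathcal E(t).\tag{22}
$$

Decompose $z=\Pi_\Sigma z+\Pi^\star z+\Pi z$ spectrally. We have $\|\Pi_\Sigma z\|\le M|Y|$. By Lemma 2, $\Pi$ removes every eigenvalue with $\operatorname{Re}s\ge-\omega_1$, so (6) holds with some $\omega'>\omega_1$. Proposition 1 gives, for $0\le t'\le1$,

$$
\|\Pi z[t+t']-S(t')\Pi z[t]\|\le M\mathcal E(t).
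$$

Iterating and summing a geometric series, we obtain $\|\Pi z[t]\|\le M\mathcal E(t)$. This proves R2.

Finally, $\|\Pi^\star z\|\le M|Q|$. Integrating (15), with (22) and $\omega_1>\omega^\star$, gives R3. ∎

Theorems 1 and 2 show that the optimal worst-case rate is $\omega^\star$ for every prescribed minimal dwell-time, and that it is attained.

## V. Long Roads

### A. The optimal half-life

Theorem 2 gives no bound on $M$ as $\ell$ grows. We now give a construction that does not treat the modes one by one. Throughout this subsection $n=0$.

Let $t_{1/2}$ be the infimum of the times $t$ with the following property: from every $z[0]\in X$, some piecewise-constant braking-only input gives $\|z[t]\|\le\frac12\|z[0]\|$. No minimal dwell-time is imposed here.

Take $\ell\ge\ell_0\ge1$, with $\ell_0$ so large that $\omega^\star\le1$. Put $s_0=-\omega^\star$ and define the entire function

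$$
E(s)=\frac{D(s)}{s-s_0}.
$$

Two lemmas prepare the theorem.

**Lemma 4.** *For all real $\sigma,\xi$,*

$$
E(\sigma)>0,\qquad |E(\sigma+i\xi)-E(\sigma)|\le C\ell^2|\xi|\,E(\sigma).\tag{23}
$$

*Moreover, $E(\sigma)\ge e^{-C\ell}$ for $|\sigma|\le1$, and*

$$
|\varphi(x;s)|\le e^{C\ell(1+|\operatorname{Re}s|)},\qquad 0\le x\le\ell,\ s\in\mathbb C .\tag{24}
$$

**Proof.** The off-diagonal entries of $\Xi(s)$ are positive constants. Split $\Xi$ into its diagonal and off-diagonal parts and apply the Lie product formula. Since $1/\lambda_i\le1/\lambda$, this gives the entrywise inequality

$$
|e^{\Xi(s)x}|\le e^{|\operatorname{Re}s-\sigma|x/\lambda}\,e^{\Xi(\sigma)x}.
$$

Taking $\sigma=0$ proves (24). In the notation (13), we also obtain

$$
|D(s)|\le e^{|\operatorname{Re}s-\sigma|\ell/\lambda}\,W(\sigma),\qquad W:=(e^{\Xi\ell})_{22}+r_0(e^{\Xi\ell})_{21}=P\,(Z+a_1).\tag{25}
$$

By (14), $Z'\ge c$ on $[-2,2]$, uniformly in $\ell$. Since $Z$ is increasing and $Z(s_0)=a_1$, we have $|Z(\sigma)-a_1|\ge c\min\{1,|\sigma-s_0|\}$. Using $Z+a_1\le|Z-a_1|+2a_1$, we find

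$$
E(\sigma)=\frac{W(\sigma)}{|\sigma-s_0|}\cdot\frac{|Z(\sigma)-a_1|}{Z(\sigma)+a_1}\ \ge\ \frac{c\,W(\sigma)}{1+|\sigma-s_0|}.\tag{26}
$$

The inequality extends to $\sigma=s_0$ by continuity. Since $W(\sigma)\ge e^{(\sigma-c_2)\ell/\lambda_2}$, it proves both lower bounds on $E$.

Now let $|\operatorname{Re}s-\sigma|\le1/\ell$. There are two cases.

- If $|s-s_0|\ge1/\ell$, then $1+|\sigma-s_0|\le3\ell|s-s_0|$. So (25) and (26) give $|E(s)|\le C\ell E(\sigma)$.
- If $|s-s_0|<1/\ell$, then $|\sigma-s_0|\le2/\ell$. On the circle of radius $1/\ell$ about $s_0$, (25) and (26) give $|E|\le C\ell W(\sigma)\le C\ell E(\sigma)$. The maximum principle gives the same bound at $s$.

Cauchy's estimate on discs of radius $1/\ell$ now yields $|E'(\sigma+i\xi)|\le C\ell^2E(\sigma)$. Integration in $\xi$ proves (23). ∎

For $\Lambda>0$, define

$$
z^r(x,t)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}\varphi(x;s)\,\frac{e^{st+\Lambda^2s^2/2}}{s-s_0}\,ds,\qquad t\in\mathbb R .\tag{27}
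$$

By (24), the Gaussian factor justifies differentiation under the integral and horizontal shifts of the contour. Thus $z^r$ is a real smooth solution of (2), with input $u(t)=z_2^r(\ell,t)$.

**Lemma 5 (A pulse of one sign).** *Let $\Lambda=C_0\ell^2$ with $C_0$ sufficiently large. Put $\bar\sigma=2\sigma_0+2$ and $\bar t=\bar\sigma\Lambda^2$. For $\ell\ge\ell_0$:*

1. *$u>0$ on $\mathbb R$, and $u\ge e^{-C_1\ell}$ on $[0,T]$;*
2. *$\|S(\bar t)z^r[-\bar t]\|\le e^{C\ell-\bar t}$;*
3. *$\|z^r[t]\|\le e^{C\Lambda^2-\omega^\star t}$ for all real $t$.*

**Proof.** The integrand defining $u$ is $E(s)e^{st+\Lambda^2s^2/2}$, which is entire. Move the contour to $\operatorname{Re}s=\sigma:=-t/\Lambda^2$. This gives

$$
u(t)=\frac{e^{-t^2/(2\Lambda^2)}}{2\pi}\int_{\mathbb R}E(\sigma+i\xi)\,e^{-\Lambda^2\xi^2/2}\,d\xi .
$$

By (23), for large $C_0$,

$$
u(t)\ge e^{-t^2/(2\Lambda^2)}E(\sigma)\Big(\frac1{\sqrt{2\pi}\,\Lambda}-\frac{C\ell^2}{\pi\Lambda^2}\Big)\ge\frac{e^{-t^2/(2\Lambda^2)}E(\sigma)}{4\Lambda}>0 .
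$$

For $0\le t\le T$ and large $\ell$, we have $t\le\Lambda$ and $|\sigma|\le1$. Lemma 4 then gives item 1.

For item 2, move the contour in (27) to $\operatorname{Re}s=\bar\sigma$. Then $\|z^r[-\bar t]\|\le e^{C\ell-\bar\sigma\bar t/2}$. Multiply by $\|S(\bar t)\|\le Ce^{\sigma_0\bar t}$ and use $\bar\sigma/2=\sigma_0+1$.

For item 3 with $t\le0$, estimate (27) on the line $\operatorname{Re}s=1$. For $t\ge0$, move to $\operatorname{Re}s=-2$. The residue is $\varphi(x;s_0)e^{s_0t+\Lambda^2s_0^2/2}$, and the remaining integral has norm at most $e^{C\Lambda^2-2t}$. ∎

**Theorem 3 (Results on long roads).** *Let Assumption 1 hold, with $n=0$ and $\ell\ge\ell_0$.*

*R1: From every $z[0]\in X$, some braking-only input, not necessarily piecewise constant, gives*

$$
\|z[t]\|\le e^{C\ell^4-\omega^\star t}\|z[0]\|,\qquad t\ge0 .
$$

*R2: The braking-only half-life satisfies*

$$
\frac{\ln2}{\omega^\star}\le t_{1/2}\le\frac{C\ell^4}{\omega^\star},\qquad\text{hence}\qquad c\,e^{a\ell}\le t_{1/2}\le C\ell^4e^{a\ell}.
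$$

*With signed piecewise-constant inputs, the corresponding time is at most $T=\ell/\lambda$.*

**Proof.** Put $R=e^{(\sigma_0+1)\bar t}\|z[0]\|$ and apply

$$
U(t)=-R\,u(t-\bar t)+U_c(t).
$$

The error $y[t]=z[t]+Rz^r[t-\bar t]$ solves (2) with input $U_c$. Take $U_c=0$ on $[0,\bar t)$. By Proposition 1 and item 2 of Lemma 5,

$$
\|y[\bar t]\|\le Ce^{\sigma_0\bar t}\|z[0]\|+Re^{C\ell-\bar t}\le Re^{C_2\ell-\bar t}.
$$

On $[\bar t,\bar t+T]$, let $U_c$ be the signed input of Proposition 1 that steers $y$ to zero. Afterwards take $U_c=0$.

Since $\bar t$ is a positive multiple of $\ell^4$, for large $\ell$ we have

$$
|U_c|\le Re^{C_3\ell-\bar t}\le Re^{-C_1\ell}.
$$

Item 1 of Lemma 5 now shows that $U\le0$ at all times.

The error has norm at most $e^{C\ell^4}\|z[0]\|$ up to time $\bar t+T\le C\ell^4$, and vanishes afterwards. Item 3 of Lemma 5 and $\omega^\star\le1$ give R1.

The lower bound in R2 is (16). For the upper bound, R1 gives $\|z[t]\|\le\frac14\|z[0]\|$ at $t=(C\ell^4+\ln4)/\omega^\star$. Replace $U$ on $[0,t]$ by its averages on a fine grid. Averaging preserves the sign, and the averages converge in $L^2$. By Proposition 1, a fine enough grid gives $\|z[t]\|\le\frac12\|z[0]\|$. The second form of the bounds follows from (11).

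The same averaging, applied to the null control of Proposition 1, proves the statement on signed inputs. ∎

The lower bound $\ln2/\omega^\star$ and the signed bound $T$ hold for every $\ell>0$, by (16) and by (3) with $d=0$.

### B. Travel time under fluctuating inflow

The total travel time in [1] is $\iint\rho\,dx\,dt$. Its deviation from equilibrium obeys an exact identity.

**Lemma 6.** *There is a smooth function $f$ such that every solution of (2) satisfies*

$$
\int_0^\ell\tilde\rho\,dx=-GU+\frac1{p'}\Big(f_1(0)\,n-\frac d{dt}\langle z,f\rangle\Big),\qquad G=\frac{\rho^\star(e^{a\ell}-1)}{a\,v^\star}.\tag{28}
$$

**Proof.** Define $f$ by

$$
f_1+f_2=-\frac{e^{ax}-1}{a\lambda},\qquad \lambda_1f_1'=c_1(f_1+f_2)-1,\qquad f_1(\ell)=0 .
$$

Then $f$ lies in the domain of $A^*$, and $A^*f=(-1,1)$. Apply (7), using $z_1-z_2=p'\tilde\rho$ and $\lambda_1+\lambda_2=\rho^\star p'$. ∎

Fix $\varepsilon,\Delta>0$ and a deterministic $z[0]$. Let $n(t)=\varepsilon\zeta_k$ on $[k\Delta,(k+1)\Delta)$, where the $\zeta_k$ are independent uniform random signs. Call a controller *admissible* if it meets two conditions:

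- For each $k$, its input on $[0,k\Delta)$ depends only on $\zeta_0,\dots,\zeta_{k-1}$.
- The state satisfies $\sup_t\mathbb E\|z[t]\|<\infty$.

Its mean excess travel time per unit time is

$$
J=\liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^t\!\!\int_0^\ell\tilde\rho\,dx\,dt' .
$$

**Theorem 4 (Results under random inflow).** *Let Assumption 1 hold.*

*R1: For every prescribed minimal dwell-time, some admissible signed controller has $J=0$. B-ETC is admissible and has $J\le M\varepsilon$.*

*R2: If $A$ has an eigenvalue $s$ with $\sigma=\operatorname{Re}s>0$, every admissible braking-only controller has*

$$
J\ge\varepsilon\,G\,e^{\gamma(\sigma)\ell}\,\frac{\sqrt{\lambda a_1}\,(1-e^{-\sigma\Delta})^2}{\lambda_2\,\Delta\,|s|^{3/2}} .\tag{29}
$$

*R3: If $\chi>0$ and $\ell\ge\ell_0$, such an eigenvalue exists, and every admissible braking-only controller has*

$$
J\ge c_\Delta\,\varepsilon\,e^{(a-\nu)\ell},\qquad a-\nu=\frac{a_1\lambda_2+a_2\lambda_1}{\lambda_1+\lambda_2}>0,
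$$

*with $c_\Delta>0$ independent of $\ell$ and $\varepsilon$.*

**Proof.** For an admissible controller, Lemma 6 gives

$$
J=G\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E[-U]\,dt' .\tag{30}
$$

For R1, launch a block (21) at every $t_k$ and omit the terms $w_j|Y|$. The estimates in the proof of Theorem 2 still apply, so this controller is admissible. Since $\mathbb En=0$, Lemma 3 gives $\mathbb EY(t_k)=0$ for $k\ge1$. Hence $\mathbb EU=0$ after the first block, and $J=0$. The statement on B-ETC follows from Theorem 2.

For R2, the mode $y=\langle z,\psi(\cdot;s)\rangle$ satisfies $\dot y=sy+g(s)U+n$. The value $y(k\Delta)$ is independent of $\zeta_k$, and $\mathbb E|y|$ is bounded. Since $U\le0$, (28) also bounds $\int_t^{t+\Delta}\mathbb E|U|$ uniformly in $t$.

Multiply the mode equation by $\zeta_ke^{-s(t-k\Delta)}$, take expectations, and integrate over $[k\Delta,\infty)$. This gives

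$$
g(s)\int_{k\Delta}^\infty e^{-s(t-k\Delta)}\,\mathbb E[\zeta_kU(t)]\,dt=-\varepsilon\,\frac{1-e^{-s\Delta}}s .
$$

Consequently,

$$
\int_{k\Delta}^\infty e^{-\sigma(t-k\Delta)}\,\mathbb E|U(t)|\,dt\ge\frac{\varepsilon(1-e^{-\sigma\Delta})}{|s\,g(s)|}.
$$

Sum over $0\le k<K$. The total weight at time $t$ is at most $(1-e^{-\sigma\Delta})^{-1}\min\{1,e^{-\sigma(t-K\Delta)}\}$. Therefore

$$
\int_0^{K\Delta}\mathbb E|U|\,dt\ge K\,\frac{\varepsilon(1-e^{-\sigma\Delta})^2}{|s\,g(s)|}-O(1)\qquad(K\to\infty).
$$

By Lemma 1, $|g(s)|=\lambda_2\sqrt{|s|/(\lambda a_1)}\,e^{-\gamma(\sigma)\ell}$. With (30), this proves (29).

For R3, use $\kappa$ near $i$ as a parameter. Let $\delta=\sqrt{\kappa^2-a_1a_2}$ be the analytic branch with $\delta(i)=i\sqrt{1+a_1a_2}$, and let $s=\lambda(\chi+2\delta)$. By (8), $D(s)=0$ is equivalent to

$$
e^{2\kappa\ell}=\Phi(\kappa):=\frac{\delta-a_1-\kappa}{\delta-a_1+\kappa}.
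$$

At $\kappa=i$, the numerator and denominator both have real part $-a_1$. So $\Phi$ has an analytic logarithm near $i$.

Let $j$ be an integer nearest to $\ell/\pi$. For large $\ell$, the map

$$
\kappa\mapsto\frac{i\pi j}\ell+\frac{\log\Phi(\kappa)}{2\ell}
$$

is a contraction of a fixed small closed disc about $i$. Its fixed point is $i+O(1/\ell)$. The corresponding eigenvalues stay bounded as $\ell\to\infty$ and have $\sigma=\lambda\chi+O(1/\ell)$. Since $\gamma(\lambda\chi)=-\nu$, (29) gives R3. ∎

## VI. Numerical Values

We evaluate the formulas for the example of [1]. No simulation is involved. There $p(\rho)=0.396\rho$, $V(\rho)=144(1-\rho/160)$ km/h, $\rho^\star=120$ vehicles/km, and $\tau=2$ min. In kilometers and hours,

$$
\lambda_1=36,\quad\lambda_2=11.52,\quad a_1\approx1.894,\quad a_2\approx3.314,\quad a\approx5.208,\quad \lambda a^2/a_1=125 .
$$

Since $\chi>0$, the bound (12) applies.

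| $\ell$ | Upper bound on $\omega^\star$ (1/h) | Braking-only half-life, at least | Signed half-life, at most |
|---|---|---|---|
| 1 km | $0.6915$ | 1.0 hour | 6.9 min |
| 2 km | $3.75\times10^{-3}$ | 7.7 days | 13.8 min |
| 3 km | $2.05\times10^{-5}$ | 3.8 years | 20.7 min |

These values describe the linearized model, whose range of validity may be very small on the longer roads.

For $\ell=1$ km, [1] certifies $b^\star=1.293$ per hour. With braking alone, every barrier of the kind in Remark 2 has $b\le2\omega^\star<1.383$. The certified rate thus cannot be raised by even 7%, whatever the overshoot and the number of updates. In this example $G\approx116$, so lowering the limit by 0.1 km/h on average adds almost 10% to the 120 vehicles on the road.

The obstruction also applies to the initial state simulated in [1], which is $z[0]=(1.152,\,-3.6)\sin3\pi x$. From (9),

$$
1.152\,\psi_1^\star-3.6\,\psi_2^\star\approx0.028\,e^{5.24x}+4.72\,e^{0.009x}.
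$$

Since $\int_0^1e^{kx}\sin3\pi x\,dx=3\pi(1+e^k)/(k^2+9\pi^2)>0$, this state has $Q(0)>0$. Under any braking-only input, more than half of $Q(0)$ remains at the end of the 60-minute horizon.

## VII. Conclusions

If the outlet sign can only slow traffic, the arbitrary barrier rates of [1] are replaced by a ceiling $2\omega^\star$ that is exponentially small in the road length. An event-triggered controller reaches the ceiling with any minimal dwell-time. With unrestricted dwell-times, the worst-case half-life is $e^{a\ell}$ up to a factor $O(\ell^4)$. Braking removes the stop-and-go modes, but it leaves a queue at the inlet that it cannot drain.

Three questions remain open. We have not determined the least overshoot for a given dwell-time. The travel-time loss on unstable roads has the exact order $\varepsilon$, but we have not shown that its exponent $a-\nu$ is sharp. For the nonlinear model we proved the local rate limit, but not its attainment.

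## Appendix: Proof of Proposition 1

Well-posedness follows from the method of characteristics in the standard way; see [24, App. A].

*Item 1.* Differentiate $\int_0^\ell(\lambda_1z_1^2+\lambda_2z_2^2)\,dx$ with $U=n=0$. The inlet terms $\lambda_1^2z_1^2-\lambda_2^2z_2^2$ cancel, and the outlet term is nonpositive. The source terms are bounded by a multiple of the integral that does not depend on $\ell$. Grönwall's inequality applies.

*Item 2.* Let $U=0$ and $y(t)=\beta(\ell,t)$. Extend $y$ to $(-T,0)$ by following the initial data backward along the characteristics of (3). Then $z[t]$ is a bounded linear function of $y$ restricted to $(t-T,t)$, and

$$
y(t)=-r_1\mathcal U(z[t])=\int_0^Tk(t')\,y(t-t')\,dt',\qquad t>0,
$$

with $k$ bounded. For $\|z[0]\|\le1$, the functions $y$ are bounded in $L^2(-T,T)$. Translation of $k$, extended by zero, is continuous in $L^2$. The restrictions of $y$ to $[0,T]$ are therefore uniformly bounded and equicontinuous. The Arzelà–Ascoli theorem shows that $S(T)$ is compact.

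*Item 3.* Substitute $z=e^{\lambda\chi t-\nu x}z^\circ$. The inlet condition is unchanged, and the PDEs become

$$
\partial_tz_1^\circ+\lambda_1\partial_xz_1^\circ=c_2z_2^\circ,\qquad \partial_tz_2^\circ-\lambda_2\partial_xz_2^\circ=-c_1z_1^\circ .
$$

This is the canonical system of [4], with constant coefficients independent of $\ell$. Its direct and inverse backstepping kernels are sums of successive approximations whose $j$th terms are bounded by $C^{j+1}x^j/j!$ [4], [25, App. A]. The kernels are thus bounded by $Ce^{C\ell}$.

Under the backstepping feedback, the target system is (3) with $d=0$. Its norm stays within a constant multiple of its initial norm, and it vanishes at time $T$. The feedback is an integral of the state against these kernels. Undoing the substitution costs a further factor $e^{C\ell}$, which proves item 3. ∎
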